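\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\usepackage{indentfirst,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Free Energy of Bayesian Residual Networks Uniformly in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free energy of a Bayesian Convolutional Neural Network with skip connection is known to be at most $nS+\lambda\log n+C$, where $\lambda$ is unaffected by redundant layers. The constant $C$ depends on the depth, so this bound does not cover networks with more layers than data. In this paper, we bound the free energy simultaneously in the sample size $n$ and the depth $L$, for a Gaussian prior that is the same in every block. For plain networks, and for skip connections followed by ReLU, the excess free energy is at least of order $\min(n,L)$, and learning fails when $L\gg n$. For identity skip connections with a whitened last layer, any number of additional blocks costs only a constant. Such a network, even of infinite depth, learns a finite data generating classifier with generalization error $O(\log^4n/n)$. This holds for fully connected blocks, which also adapt to unknown H\"older smoothness, and for convolutional blocks under an explicit condition on the filter covariance. If the residual branches are normalized, the condition is not needed and the cost of depth is $O(\log L)$.
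\end{abstract}

\begin{keywords}
Learning theory; Residual Network; Bayesian Learning; Free Energy; Overparametrization
\end{keywords}

\section{Introduction}

Skip connections made it possible to train Convolutional Neural Networks (CNNs) with over a hundred layers \cite{He1}. Removing the activation from the skip path, so that this path is the identity, improved networks with a thousand layers \cite{He2}. Such networks have far more parameters than data. Learning theory should explain why they generalize and what the skip connection contributes.

In singular learning theory, the Bayesian free energy of a fixed analytic model containing the truth is $nS+\lambda\log n+o(\log n)$, where $\lambda$ can be much smaller than half the number of parameters \cite{Watanabe}. Nagayasu and Watanabe bounded the coefficient of $\log n$ by half the number of parameters of the data generating network, for deep ReLU networks \cite{NW1} and for CNNs with skip connection \cite{NW2}. Related PAC-Bayes bounds are given in \cite{WY}. In the proofs of \cite{NW1,NW2}, each redundant layer multiplies the prior mass by a factor smaller than one. The constant term therefore grows with the depth, and the bounds are informative only when there are more data than layers.

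Other approaches also restrict the depth. Bounds for random interpolating ReLU networks grow with the number of neurons of the learner \cite{Buzaglo,MW}. Benefits of very large depth under Gaussian priors have been proved for linear networks \cite{HZ,Alexander}. Adaptive rates for Bayesian ReLU networks have been obtained with a prior on sparsity or width \cite{PR,KK,NWA}, or with heavy-tailed weights and an architecture chosen from $n$ \cite{CE}. These results do not say whether a nonlinear network, with one fixed Gaussian prior in every block, can learn when its depth is arbitrarily large compared with $n$.

In this paper we answer this question, and the answer depends on the form of the skip connection. The networks of \cite{NW2}, with or without skip connection, cannot learn in this regime. With identity skip connections and a whitened last layer, the prior of a deep network dominates a fixed multiple of the prior of every shallower network, restricted to bounded features. The multiple is independent of both depths. This gives bounds on the free energy and the generalization error that are uniform in depth. Section \ref{s:cnn} defines the networks and Section \ref{s:bayes} recalls Bayesian learning. Section \ref{s:main} states the theorems and Section \ref{s:ex} gives examples. Sections \ref{s:disc} and \ref{s:conc} contain the discussion and the conclusion. All proofs are in Appendix \ref{s:proof}.

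\section{Convolutional Neural Network}\label{s:cnn}

Let $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$ be the set of pixels and $T=\{-1,0,1\}^2$ the set of filter positions. Fully connected networks are included as the case $\Omega=T=\{0\}$. For a feature map $h:\Omega\to\RR^D$ and matrices $W=(W_t)_{t\in T}$ we write
\[
|h|^2=\frac1{|\Omega|}\sum_p|h(p)|^2,\quad \bar h=\frac1{|\Omega|}\sum_ph(p),\quad
(W*h)(p)=\sum_tW_th(p+t),\quad \bar W=\sum_tW_t .
\]
Thus the padding is circular and $\bar h$ is Global Average Pooling. Vectors are identified with constant feature maps, and $\sigma$ is the ReLU.

The input $x$ lies in a bounded set $\mathcal X$ of feature maps with $d$ channels. The first layer is $h_0=U*x+b_0$, and $h_l$ is the image of $h_{l-1}$ under the $l$th block, for $1\le l\le L$. Every $h_l$ has $D\ge2$ channels, and every residual branch has $m\ge2$ hidden channels. We compare four types of blocks:
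\begin{align}
h&\mapsto\sigma(W*h+b),\tag{P}\\
h&\mapsto\sigma\big(h+V*\sigma(W*h+b)+b'\big),\tag{R}\\
h&\mapsto h+V*\sigma(W*h+b)+b',\tag{I}\\
h&\mapsto h+V*\sigma(W*\nu(h)+b)+b',\qquad \nu(h)=h/\sqrt{1+|h|^2}.\tag{N}
\end{align}
Type (P) is plain, and type (R) applies ReLU after the addition. These are the two forms studied in \cite{NW2}. Type (I) has an identity skip connection, and type (N) also normalizes the input of the branch.

Under the prior, all filters and biases are independent. The filter joining two channels has law $N(0,\Sigma/D)$ in $W$ and $N(0,\Sigma/m)$ in $V$, where $\Sigma\in\RR^{T\times T}$ is positive definite. The entries of each of $U,b_0,b,b'$ are i.i.d.\ centered Gaussian with positive variance. None of these laws depends on $l$, $L$ or $n$.

The scale of $h_L$ can grow exponentially in $L$, so the last layer has to be calibrated. Fix a probability measure $\mu$ on $\mathcal X$, and let $\cV_L\subset L^2(\mu)$ be the span of $1$ and the $D$ coordinates of $\bar h_L$. The output is $f=(f_1,\dots,f_J)$, where the $f_j$ are independent standard Gaussian vectors in $\cV_L$. In other words, the pooled features are whitened and then passed through an affine layer with standard Gaussian parameters. This is a form of Zellner's $g$-prior \cite{Zellner}. We denote the law of $f$ by $\pi_L$. An ordinary Gaussian last layer is treated in Theorem \ref{t:gauss}. A residual network with $k$ blocks has
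\[
d_k=D(|T|d+1)+k(2|T|Dm+m+D)+J(D+1)
\]
parameters.

For type (I) we use one condition. For a unit vector $e\in\RR^D$ and a frequency $\omega=(2\pi j_1/N_1,2\pi j_2/N_2)$ with $0\le j_i<N_i$, put
\[
\gamma=\EE\log|e+\bar V\sigma(\bar We)|,\qquad \psi(\omega)=\sum_{t,t'}\Sigma_{tt'}\exp(i\omega\cdot(t-t')).
\]
The condition says that constant feature maps grow faster than oscillating ones:
\begin{equation}
\gamma>\tfrac12\log\big(1+\tfrac12\psi(\omega)^2\big)\quad\text{for every }\omega\ne0.\tag{C}
\end{equation}
Fully connected networks have no nonzero frequency, so they satisfy (C) for all widths and variances. Convolutional examples are given in Section \ref{s:ex}.

\section{Free energy in Bayesian Learning}\label{s:bayes}

\subsection{Bayesian Learning}

For $z\in\RR^J$, let $p(y|z)$ be either the categorical law $\mathrm{softmax}(z_1,\dots,z_J,0)$ or the normal law $N(z,I)$. We call these cases classification and regression. The data $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ with law $q(dx)q(y|x)$, where $q(y|x)=p(y|f_0(x))$ and $f_0$ is bounded. We assume $q(dx)\le Q\mu(dx)$ for a constant $Q$. The $L^2$ norms are written $\|\cdot\|_q$ and $\|\cdot\|_\mu$.

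The marginal likelihood and the free energy are
\[
Z_n=\int\prod_{i=1}^np(Y_i|f(X_i))\,\pi_L(df),\qquad F_n=-\log Z_n .
\]
The predictive distribution $p_n^*(y|x)$ is the posterior mean of $p(y|f(x))$. The generalization error is
\[
G_n=\int\mathrm{KL}\big(q(\cdot|x)\,\|\,p_n^*(\cdot|x)\big)\,q(dx).
\]

\subsection{Free energy and Generalization error}

Let $S=-\EE\log q(Y_1|X_1)$ and $Z_n^0=Z_n/\prod_iq(Y_i|X_i)$. Since $p_j^*(Y_{j+1}|X_{j+1})=Z_{j+1}/Z_j$, the excess free energy satisfies
\begin{equation}\label{e:sum}
\FF(n,L):=\EE[F_n]-nS=-\EE\log Z_n^0=\sum_{j=0}^{n-1}\EE[G_j].
\end{equation}
By convexity, the averaged predictive distribution $n^{-1}\sum_{j<n}p_j^*$ has expected generalization error at most $\FF(n,L)/n$. The skip connection theorem of \cite{NW2} has the form $\FF(n,L)\le\frac{d^*}2\log n+C_L$, where $d^*$ counts the parameters of the data generating network. Our subject is the dependence on $L$.

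\section{Main Theorem}\label{s:main}

Positive constants $c,C$ may depend on the widths, the image size, $\mathcal X$, $Q$ and the prior variances. \emph{They never depend on $n$ or $L$.} In Theorems \ref{t:neg}, \ref{t:gen} and \ref{t:gauss} they may also depend on the true distribution and on the network that generates it.

\begin{theorem}[No identity skip connection]\label{t:neg}
Consider classification with blocks of type (P) or (R), and assume that $f_0$ is not $q$-almost everywhere constant. Then for all $n$ and $L$,
\[
\FF(n,L)\ge c\min(n,L)-C .
\]
If $L\ge C(n+1)$, then $G_n\ge c$ almost surely. The same holds with zero padding, with any fixed number of layers in a branch, and with a fixed fully connected Gaussian head in place of the whitened layer.
\end{theorem}

To state the positive results we define the networks with which the learner competes. For $B,\Lambda\ge1$, let $\cN(k,B,\Lambda)$ be the set of functions $f=a\bar h_k+a_0$ computed with $k$ blocks of type (I) such that
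\begin{enumerate}
\item $\|f\|_\mu\le B$, and all parameters except $a,a_0$ are at most $B$ in absolute value;
\item $\|a\|\le\Lambda$, $|h_l(x)|\le\Lambda$ for all $l\le k$ and $x\in\mathcal X$, and every composition of consecutive blocks is $\Lambda$-Lipschitz.
\end{enumerate}
Every finite network of type (I) belongs to such a set. We also let $\pi_{k,R}$ be the part of the depth $k$ prior on which the features are bounded by $R$:
\[
\pi_{k,R}(\,\cdot\,)=\PP\big(f\in\,\cdot\,,\ \sup\nolimits_x|h_k(x)|\le R\big).
\]
The following is the main result.

\begin{theorem}[Identity skip connection]\label{t:main}
Consider blocks of type (I) and assume (C).
\begin{enumerate}
\item[(a)] For every $R$ there is $p_R>0$ such that, for all $L\ge k\ge0$,
\[
\pi_L\ge p_R\,\pi_{k,R}.
\]
Hence, for any likelihood, the free energy at depth $L$ exceeds that computed from $\pi_{k,R}$ by at most $\log(1/p_R)$.
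\item[(b)] For all $n\ge1$, $L\ge k$ and $f\in\cN(k,B,\Lambda)$,
\[
\FF(n,L)\le n\|f-f_0\|_q^2+d_k\Big(\tfrac12\log n+3\log\Lambda+\log(k+1)+C_B\Big),
\]
where $C_B$ does not depend on $n,L,k,\Lambda,f,f_0$.
\item[(c)] As $L\to\infty$, $\pi_L$ converges in total variation to a prior $\pi_\infty$. Parts (a) and (b) also hold for $L=\infty$.
\end{enumerate}
\end{theorem}

When the data come from a finite network, we can also bound the error of the ordinary predictive distribution at each sample size. No asymptotic expansion is assumed.

\begin{theorem}[Generalization error]\label{t:gen}
In the setting of Theorem \ref{t:main}, assume that $f_0$ is computed with $k$ blocks. Then for all $n\ge2$,
\[
\sup_{k\le L\le\infty}\FF(n,L)\le\frac{d_k}2\log n+C,
\]
and in classification
\[
\sup_{k\le L\le\infty}\EE[G_n]\le C\,\frac{\log^4n}{n}.
\]
\end{theorem}

The last two theorems remove the whitening and condition (C), respectively. The price in each case is logarithmic.

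\begin{theorem}[Gaussian last layer]\label{t:gauss}
In the setting of Theorem \ref{t:gen}, let $J=1$. Replace the whitened layer by $f=a\cdot\bar h_L+a_0$, with independent $a\sim N(0,e^{-2\gamma L}I)$ and $a_0\sim N(0,1)$. Then for all $n\ge1$ and all finite $L\ge k$,
\[
\FF(n,L)\le\frac{d_k}2\log n+\frac12\log(L+1)+C .
\]
\end{theorem}

\begin{theorem}[Normalized branches]\label{t:norm}
Consider blocks of type (N) with $D\ge3$ and any $\Sigma$, including independent filter entries. For all $n\ge1$, $L\ge k\ge1$ and $f\in\cN(k,B,\Lambda)$,
\[
\FF(n,L)\le n\|f-f_0\|_q^2+C_B\,d_k\log(2nL\Lambda),
\]
where $C_B$ does not depend on $n,L,k,\Lambda,f,f_0$.
\end{theorem}

\section{Examples}\label{s:ex}

\subsection{Correlated filters}

Spatially correlated filter priors have been recommended on empirical grounds \cite{Fortuin}. An arbitrarily small positive correlation gives (C) when there are enough channels.

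\begin{proposition}\label{p:corr}
Fix $\Omega$, $v>0$ and $0<\varrho<1$, and let $\Sigma=v((1-\varrho)I+\varrho\mathbf 1\mathbf 1^{\top})$. Then (C) holds for all sufficiently large $D$ and $m$.
\end{proposition}

\subsection{Smooth true functions}

Theorem \ref{t:main}(b) holds for all $k$ at once, so the learner does not need to know a suitable depth.

\begin{corollary}\label{c:holder}
Consider fully connected blocks of type (I), with $\mathcal X=[0,1]^d$, $J=1$, $D\ge d+5$ and $m\ge3$. For every $\beta>0$, uniformly over $f_0$ in a ball of the H\"older space $C^\beta$, and for all $n\ge2$,
\[
\sup_{n\le L\le\infty}\frac{\FF(n,L)}n\le C\Big(\frac{\log^2n}{n}\Big)^{2\beta/(2\beta+d)}.
\]
Here $C$ depends on $\beta$ and on the radius of the ball.
\end{corollary}

In regression with uniform inputs, the minimax rate is $n^{-2\beta/(2\beta+d)}$ \cite{YB}. The averaged predictive distribution of the single prior $\pi_\infty$ therefore attains it, up to logarithms, for all $\beta$ simultaneously.

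\section{Discussion}\label{s:disc}

\subsection{Difference between the skip connections}

If ReLU acts on the main path, each block erases its input with probability bounded below. A very deep prior then consists almost entirely of constant functions. Taking $n=L$ in Theorem \ref{t:neg} shows that, under a Gaussian prior, the constant in the skip connection bound of \cite{NW2} satisfies $C_L\ge cL-O(\log L)$. This is consistent with that bound, but it shows that its dependence on depth cannot be removed.

An identity skip connection does not erase the input. Instead, the features of all inputs align with one growing direction. Eventually they all have the same activation pattern, and the remaining blocks act on the pooled features as an invertible affine map, which whitening undoes. These blocks need not be switched off one by one, as they are in \cite{NW2}. They are harmless for typical values of their weights.

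\subsection{Comparison to earlier results}

The alignment of features is known as rank collapse and is usually regarded as a defect \cite{Daneshmand}. Here it acts as a prior on the depth: by Lemma \ref{l:tau}, $\pi_\infty$ is a mixture of finite networks whose depth has an exponential tail. This is a Bayesian counterpart of the observation that residual networks behave like ensembles of shallower ones \cite{Veit}.

Several tools come from earlier work. We take the use of inactive units to obtain positive prior mass from \cite{NW1,NW2}. The sign symmetry that makes activation patterns independent appears in \cite{HN}, and the description of Lyapunov exponents of isotropic matrices in \cite{Newman}. Theorem \ref{t:norm} builds on the observation of \cite{DS} that normalization weakens late branches. The approximation in Corollary \ref{c:holder} is that of \cite{Yarotsky}.

The results have limits. The constants depend on the widths and the image size and may be very large. The positive convolutional results use circular padding. For type (I) we do not treat priors that violate (C), or variances that shrink with $L$. Exact whitening is ill-conditioned at large depth, and we do not address how to sample the posterior. We do not claim that the logarithmic factors are optimal.

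\section{Conclusion}\label{s:conc}

We bounded the Bayesian free energy of ReLU networks jointly in depth and sample size. Without an identity skip connection, the cost of depth is at least linear until learning stops. With an identity skip connection and a whitened last layer, it is bounded under (C), and at most logarithmic for normalized branches. In the bounded case a network generalizes at a nearly parametric rate, however far its depth exceeds the number of data.

\begin{thebibliography}{99}
\small
\bibitem{He1} K.~He, X.~Zhang, S.~Ren, J.~Sun, Deep residual learning for image recognition, CVPR, 2016.
\bibitem{He2} K.~He, X.~Zhang, S.~Ren, J.~Sun, Identity mappings in deep residual networks, ECCV, 2016.
\bibitem{Watanabe} S.~Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.
\bibitem{NW1} S.~Nagayasu, S.~Watanabe, Bayesian free energy of deep ReLU neural network in overparametrized cases, arXiv:2303.15739.
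\bibitem{NW2} S.~Nagayasu, S.~Watanabe, Free energy of Bayesian convolutional neural network with skip connection, arXiv:2307.01417.
\bibitem{WY} C.~Wang, Y.~Yang, PAC-Bayes bounds for Gibbs posteriors via singular learning theory, arXiv:2604.17219.
\bibitem{Buzaglo} G.~Buzaglo, I.~Harel, M.~Shpigel Nacson, A.~Brutzkus, N.~Srebro, D.~Soudry, How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers, ICML, 2024.
\bibitem{MW} S.~Madhow, Y.-X.~Wang, ``Deep lifts'': neural networks can generalize even with the dumbest optimizer, arXiv:2610.23009.
\bibitem{HZ} B.~Hanin, A.~Zlokapa, Bayesian interpolation with deep linear networks, PNAS 120 (2023).
\bibitem{Alexander} Y.~Alexander, Y.~Slutzky, Y.~Ran-Milo, N.~Cohen, Do neural networks need gradient descent to generalize? A theoretical study, NeurIPS, 2025.
\bibitem{PR} N.~Polson, V.~Ro\v ckov\'a, Posterior concentration for sparse deep learning, NeurIPS, 2018.
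\bibitem{KK} I.~Kong, Y.~Kim, Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights, arXiv:2403.14225.
\bibitem{NWA} H.~D.~Nguyen, J.~Westerhout, J.~Arbel, Sieve-free ReLU Bayesian priors with near-minimax posterior contraction, arXiv:2610.23308.
\bibitem{CE} I.~Castillo, P.~Egels, Posterior and variational inference for deep neural networks with heavy-tailed weights, arXiv:2406.03369.
\bibitem{Zellner} A.~Zellner, On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions, in: Bayesian Inference and Decision Techniques, 1986, 233--243.
\bibitem{Fortuin} V.~Fortuin et al., Bayesian neural network priors revisited, ICLR, 2022.
\bibitem{YB} Y.~Yang, A.~Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999) 1564--1599.
\bibitem{Daneshmand} H.~Daneshmand, J.~Kohler, F.~Bach, T.~Hofmann, A.~Lucchi, Batch normalization provably avoids rank collapse for randomly initialised deep networks, NeurIPS, 2020.
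\bibitem{Veit} A.~Veit, M.~Wilber, S.~Belongie, Residual networks behave like ensembles of relatively shallow networks, NeurIPS, 2016.
\bibitem{HN} B.~Hanin, M.~Nica, Products of many large random matrices and gradients in deep neural networks, Comm. Math. Phys. 376 (2020) 287--322.
\bibitem{Newman} C.~M.~Newman, The distribution of Lyapunov exponents: exact results for random matrices, Comm. Math. Phys. 103 (1986) 121--126.
\bibitem{DS} S.~De, S.~L.~Smith, Batch normalization biases residual blocks towards the identity function in deep networks, NeurIPS, 2020.
\bibitem{Yarotsky} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103--114.
\bibitem{AB} M.~Anthony, P.~Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.
\bibitem{Haussler} D.~Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, J. Combin. Theory A 69 (1995) 217--232.
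\bibitem{GGV} S.~Ghosal, J.~K.~Ghosh, A.~van der Vaart, Convergence rates of posterior distributions, Ann. Statist. 28 (2000) 500--531.
\bibitem{Stone} C.~Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, Ann. Math. Statist. 36 (1965) 546--551.
\bibitem{CW} A.~Carbery, J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$, Math. Res. Lett. 8 (2001) 233--248.
\end{thebibliography}

\appendix
\section{Proof of main theorems}\label{s:proof}

\subsection{Inequalities}

\begin{lemma}\label{l:mass}
If the prior mass of $\{f':\|f'-f\|_\mu\le3n^{-1/2}\}$ is at least $e^{-A}$, then
\[
\FF(n,L)\le n\|f-f_0\|_q^2+A+9Q .
\]
\end{lemma}

\begin{proof}
Both models satisfy $\mathrm{KL}(p(\cdot|z)\|p(\cdot|z'))\le\frac12|z-z'|^2$. Restrict the integral defining $Z_n^0$ to the ball and apply Jensen's inequality. On the ball, $\frac12\|f'-f_0\|_q^2\le\|f-f_0\|_q^2+9Q/n$.
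\end{proof}

\begin{lemma}\label{l:read}
Let $\|f\|_\mu\le B$ and $0<\varepsilon\le1$. Given features such that $f$ is within distance $2\varepsilon$ of $\cV_L^J$, the output is within $3\varepsilon$ of $f$ with probability at least $(c_B\varepsilon)^{J(D+1)}$.
\end{lemma}

\begin{proof}
The output is standard Gaussian in a space of dimension at most $J(D+1)$. It suffices that it falls in a ball of radius $\varepsilon$ whose center has norm at most $B+2$.
\end{proof}

Let $f\in\cN(k,B,\Lambda)$. Divide $U$ and all biases below the last layer by $\Lambda$. By homogeneity we obtain blocks $\Phi_l^*$ with the same Lipschitz bounds and features $|h_l^*|\le1$, and $f=a^*\bar h_k^*+a_0$ with $\|a^*\|\le\Lambda^2$. We call this the rescaled network.

\begin{lemma}\label{l:pert}
Let $0<\varepsilon\le1$ and $\theta=\varepsilon/((k+1)\Lambda^3)$. Suppose that $|y_0-h_0^*|\le\theta$ on $\mathcal X$, and that maps $\Phi_l$ satisfy $|\Phi_l(y)-\Phi_l^*(y)|\le\theta$ for $|y|\le2$. Then $y_l=\Phi_l(y_{l-1})$ satisfies $|y_k|\le2$ and $|a^*\bar y_k+a_0-f|\le\varepsilon$ on $\mathcal X$.
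\end{lemma}

\begin{proof}
Suppose $|y_j|\le2$ for $j<l$. Write $y_l-h_l^*$ as a telescoping sum in which the error made at step $j$ is propagated by $\Phi_l^*\circ\dots\circ\Phi_{j+1}^*$. This gives $|y_l-h_l^*|\le(l+1)\Lambda\theta\le\varepsilon/\Lambda^2$, and hence $|y_l|\le2$. Induction proves the claim.
\end{proof}

\subsection{Notations of linearized blocks}

For type (I), we add a coordinate $\kappa$ that multiplies the biases:
\[
\Psi_l(h,\kappa)=\big(h+V_l*\sigma(W_l*h+\kappa b_l)+\kappa b_l',\ \kappa\big).
\]
This map is positively homogeneous, and $\kappa=1$ gives the $l$th block. Let $\cF_l$ be the $\sigma$-field of the first $l$ blocks. Fix a unit vector $e\in\RR^D$ and define vectors $z_0=e$ and $(z_l,0)=\Psi_l(z_{l-1},0)$. Let $P_l$ be the diagonal matrix of the indicators of $(\bar W_lz_{l-1})_j>0$. Freezing the activation pattern gives
\begin{gather*}
A_lh=h+V_l*P_l(W_l*h),\qquad o_l=\bar V_lP_lb_l+b_l',\\
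\bA_l(h,\kappa)=(A_lh+\kappa o_l,\kappa),\qquad \bM_l=\bA_l\cdots\bA_1 .
\end{gather*}
The map $A_l$ preserves the feature maps of mean zero, and it acts on constant maps as $\bar A_l=I+\bar V_lP_l\bar W_l$. Therefore $\overline{A_lh}=\bar A_l\bar h$ and $z_l=\bar A_lz_{l-1}$. For a unit vector $e'\perp e$, put
\[
\eta=|\bar A_1e|,\qquad\zeta=\mathrm{dist}(\bar A_1e',\RR\bar A_1e).
\]

\begin{lemma}\label{l:one}
\begin{enumerate}
\item[(i)] $\bA_l$ is independent of $\cF_{l-1}$. Its law is unchanged if the diagonal of $P_l$ is replaced by fair coins independent of all parameters. The matrix $\bar A_l$ is almost surely invertible, and its law is invariant under orthogonal conjugation.
\item[(ii)] $\EE\eta^{-s}<\infty$ for $0<s<1$, $\EE\log\eta=\gamma>0$, and $\EE\log\zeta<\gamma$.
\item[(iii)] If $\bar y=0$, then $\EE|A_ly|^2\le\max_{\omega\ne0}(1+\frac12\psi(\omega)^2)|y|^2$.
\end{enumerate}
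In particular, the ratios $\eta_l=|z_l|/|z_{l-1}|$ have the law of $\eta$, and $\eta_l$ is independent of $\cF_{l-1}$.
\end{lemma}

\begin{proof}
(i) Condition on $\cF_{l-1}$ and suppose $z_{l-1}\ne0$. For each hidden channel $j$, multiply its incoming filters, bias and outgoing filters by one independent random sign. This preserves the prior and the linear map $(h,\kappa)\mapsto V_{\cdot j}*(W_{j\cdot}*h+\kappa b_j)$. It turns the $j$th indicator into an independent fair coin. For each value of the coins, $\det\bar A_l$ is a polynomial equal to $1$ at $V=0$, so it is almost surely nonzero. Thus $z_l\ne0$ and the induction continues. Invariance under conjugation follows from that of the Gaussian matrices.

(ii) We have $\bar A_1e=e+r\vartheta$, where $r=|\bar V\sigma(\bar We)|$ and $\vartheta$ is an independent uniform unit vector. The bound $\eta^2\ge1-(e\cdot\vartheta)^2$ gives the negative moments. The function $\log|\cdot|$ is subharmonic for $D\ge2$, and $|e+r\vartheta|=|re+\vartheta|$. Hence $\EE[\log\eta\mid r]\ge\log\max(1,r)$, and $\gamma>0$. Next, $\zeta\le|\bar A_1e'|$, and the right side has the law of $\eta$. The inequality is strict unless $\bar A_1e\cdot\bar A_1e'=0$. When some channel is active, this inner product is a nonzero polynomial in the parameters. So $\EE\log\zeta<\gamma$.

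(iii) Use the independent coins. At frequency $\omega$, the convolutions are matrices $\hat W$ and $\hat V$ with independent centered entries, whose second absolute moments are $\psi(\omega)/D$ and $\psi(\omega)/m$. Thus $\EE|(I+\hat VP\hat W)\hat y|^2=(1+\frac12\psi(\omega)^2)|\hat y|^2$. Parseval's identity finishes the proof.
\end{proof}

\subsection{No Identity Skip Connection Case}

\begin{proof}[Proof of Theorem \ref{t:neg}]
We may assume $L\ge2$. Every block after the first has nonnegative input. A block (P) maps all such inputs to zero if its parameters are negative. A block (R) does so if the entries satisfy $W\ge1$, $b\ge0$, $V\le-1$ and $b'\le0$. For a longer branch, impose the first two conditions on each inner layer. These statements hold for either padding. The events have a fixed probability $p>0$ and are independent, and any one of them makes $f$ constant. So the nonconstant functions have prior mass at most $(1-p)^{L-1}$.

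Let $\Delta=\min_r\EE\,\mathrm{TV}(q(\cdot|X_1),r)$, where $r$ ranges over the laws on the $J+1$ labels. Since $f_0$ is not constant, $\Delta>0$. Split $Z_n^0=Z'+Z''$ into the contributions of constant and nonconstant functions. Then $\EE Z''\le(1-p)^{L-1}$. Also, $Z'$ is at most the maximum of $\prod_ir(Y_i)/q(Y_i|X_i)$ over the at most $(n+1)^J$ possible empirical laws $r$. The affinity $\sum_y\sqrt{r(y)q(y|x)}$ is at most $1-\mathrm{TV}^2/2$. Therefore
\[
\EE\sqrt{Z_n^0}\le(n+1)^J(1-\Delta^2/2)^n+(1-p)^{(L-1)/2}.
\]
The first claim follows from $\FF(n,L)\ge-2\log\EE\sqrt{Z_n^0}$.

With probability at least $c$, the last block outputs zero and the logits are bounded by a constant. Hence $Z_n\ge ce^{-Cn}$. The posterior mass of the nonconstant functions is thus at most $Ce^{Cn}(1-p)^{L-1}$. This is below $\Delta/2$ when $L$ is a sufficiently large multiple of $n+1$. In that case $p_n^*(\cdot|x)$ is within total variation $\Delta/2$ of a law that does not depend on $x$. Pinsker's inequality gives $G_n\ge\Delta^2/2$.
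\end{proof}

\subsection{Identity Skip Connection Case}

Assume (C). Let $\Pi_l$ be the orthogonal projection onto the complement of $(z_l,0)$, and put $r_l=\|\Pi_l\bM_l\|/|z_l|$.

\begin{lemma}\label{l:gap}
There is $s>0$ such that $\EE r_l^s\le Ce^{-cl}$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:one} and (C), choose $0<\gamma'<\gamma''<\gamma$ such that $\gamma'$ exceeds $\EE\log\zeta$ and each $\frac12\log(1+\frac12\psi(\omega)^2)$ with $\omega\ne0$. For small $s\in(0,1)$ we have $\EE\zeta^s\le e^{s\gamma'}$ and $\EE\eta^{-s}\le e^{-s\gamma''}$. We claim that
\begin{equation}\label{e:trans}
\EE\|\Pi_l\bM_l\|^s\le Ce^{s\gamma'l}.
\end{equation}
It suffices to check this on each vector $v$ of a basis.

If $v=(y,0)$ with $\bar y=0$, Lemma \ref{l:one}(iii) gives $\EE|\bM_lv|^2\le e^{2\gamma'l}|v|^2$, and Jensen's inequality applies. If $v=(y,\kappa)$ with $y$ constant, then $\bM_lv=(y_l,\kappa)$ with $y_l$ constant. The distances $u_l=\mathrm{dist}(y_l,\RR z_l)$ satisfy
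\[
u_l\le\zeta_lu_{l-1}+|\kappa o_l|,
\]
where $\zeta_l$ has the law of $\zeta$ given $\cF_{l-1}$. So $\EE u_l^s\le e^{s\gamma'}\EE u_{l-1}^s+C$, which gives $\EE u_l^s\le Ce^{s\gamma'l}$. Since $|\Pi_l\bM_lv|\le u_l+|\kappa|$, \eqref{e:trans} follows.

Finally, $\EE|z_l|^{-s}\le e^{-s\gamma''l}$. The Cauchy--Schwarz inequality proves the lemma with exponent $s/2$.
\end{proof}

The next lemma shows that, with positive probability, infinitely many blocks are all linear on one fixed cone. Define
\[
\cC_\delta(e)=\{\alpha((e,0)+v):\alpha>0,\ |v|\le\delta\}.
\]

\begin{lemma}\label{l:cone}
There is $\rho\in(0,1)$ with the following property. For every $\varepsilon>0$ there are $\delta>0$, independent of $e$, and events $\cE_l\in\cF_l$ with $\PP(\cE_l)\le\varepsilon\rho^l$, such that outside $\cE_1\cup\dots\cup\cE_N$,
\[
\Psi_N\circ\dots\circ\Psi_1=\bM_N\ \text{ on }\cC_\delta(e),\qquad\|\bM_N\|\le|z_N|/\delta .
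\]
The events are invariant under a simultaneous rotation of $e$ and the $D$ channels.
\end{lemma}

\begin{proof}
Let $w_{lj}$ be the largest norm, over pixels $p$, of the functional $(h,\kappa)\mapsto(W_l*h+\kappa b_l)_j(p)$. Put
\[
\xi_l=r_{l-1}\left(\frac{\|\bA_l\|}{\eta_l}+\max_j\frac{w_{lj}|z_{l-1}|}{|(\bar W_lz_{l-1})_j|}\right).
\]
The variables $\|\bA_l\|$ and $w_{lj}$ have all moments, and $(\bar W_lz_{l-1})_j/|z_{l-1}|$ has a fixed nondegenerate Gaussian law. By Lemma \ref{l:one}(ii), the bracket has a bounded moment of order $1/4$. Lemma \ref{l:gap} and the Cauchy--Schwarz inequality give $\EE\xi_l^s\le C_0\rho^{2l}$ for some $s>0$ and $\rho<1$. Set $\cE_l=\{\xi_l^s>C_0\rho^l/\varepsilon\}$. Then $\PP(\cE_l)\le\varepsilon\rho^l$. Outside these events, $\sum_{l\le N}\xi_l\le K$ for a constant $K=K(\varepsilon)$. Take $\delta=1/(3+2K)$.

Write $\bM_lv=\alpha_l(z_l,0)+\Pi_l\bM_lv$. Since $\bA_l(z_{l-1},0)=(z_l,0)$,
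\[
(\alpha_l-\alpha_{l-1})(z_l,0)+\Pi_l\bM_lv=\bA_l\Pi_{l-1}\bM_{l-1}v .
\]
The two terms on the left are orthogonal, and the right side has norm at most $\xi_l|z_l||v|$. Hence $|\alpha_l|\le(1+K)|v|$ and $r_l\le\xi_l$. This proves the norm bound.

Now let $|v|\le\delta$, so that $|\alpha_l|<1/2$. Suppose that the first $l-1$ blocks map $(e,0)+v$ to
\[
\bM_{l-1}((e,0)+v)=(1+\alpha_{l-1})(z_{l-1},0)+\Pi_{l-1}\bM_{l-1}v .
\]
At every pixel, the $j$th pre-activation of block $l$ differs from $(1+\alpha_{l-1})(\bar W_lz_{l-1})_j$ by at most
\[
w_{lj}r_{l-1}|z_{l-1}|\delta\le\delta\xi_l|(\bar W_lz_{l-1})_j|<\tfrac12|(\bar W_lz_{l-1})_j| .
\]
It therefore has the sign recorded in $P_l$, and $\Psi_l$ agrees with $\bA_l$ at this point. Induction and homogeneity finish the proof.
\end{proof}

For the rest of this subsection, fix $\varepsilon$ in Lemma \ref{l:cone} so that $\sum_l\varepsilon\rho^l\le1/2$, together with the corresponding $\delta$.

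\begin{proof}[Proof of Theorem \ref{t:main}(a) and (b)]
Part (a) is trivial for $L=k$, so let $L>k$. Let $\mathcal D_R$ be the event that block $k+1$ satisfies
\[
W*h+b<0\ \text{ for all }|h|\le R,\qquad (R+1)/\delta\le|b'|\le2(R+1)/\delta .
\]
Its probability is positive and does not depend on $k$. On $\mathcal D_R$, this block maps every $(h,1)$ with $|h|\le R$ to $(h+b',1)\in\cC_\delta(e)$, where $e=b'/|b'|$.

Apply Lemma \ref{l:cone} with this $e$ to the remaining $N=L-k-1$ blocks, renumbered from $1$. With conditional probability at least $1/2$, none of the events $\cE_l$ occurs. Then
\begin{equation}\label{e:aff}
\bar h_L(x)=M\bar h_k(x)+o\qquad\text{whenever }|h_k(x)|\le R,
\end{equation}
where $M=\bar A_N\cdots\bar A_1$ is invertible and $(o,1)=\bM_N(b',1)$. If $\sup_x|h_k(x)|\le R$, it follows that $\cV_L=\cV_k$, so the two outputs have the same conditional law. The event that we used is independent of $h_k$. This proves (a) with $p_R=\PP(\mathcal D_R)/2$.

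For (b), let $0<\varepsilon\le1$ now denote the accuracy in Lemma \ref{l:pert}. That lemma applies if every parameter below the last layer of a depth $k$ network is within $c_B\theta$ of its value in the rescaled network. After decreasing $c_B$, this has probability at least $(c_B\theta)^{d_k-J(D+1)}$. Lemma \ref{l:read} and part (a) with $R=2$ give
\begin{equation}\label{e:ball}
\pi_L\big(\|f'-f\|_\mu\le3\varepsilon\big)\ge p_2\left(\frac{c_B\varepsilon}{(k+1)\Lambda^3}\right)^{d_k}.
\end{equation}
Take $\varepsilon=n^{-1/2}$ and use Lemma \ref{l:mass}.
\end{proof}

\begin{lemma}\label{l:tau}
For an infinite sequence of blocks, there is a random integer $\tau$ with $\PP(\tau>l)\le Ce^{-cl}$ such that $\cV_L=\cV_\tau$ for all $L\ge\tau$.
\end{lemma}

\begin{proof}
We first find finitely many blocks that map every $(h,1)$ into $\cC_\delta(e_1)$. By homogeneity, it suffices to treat the compact set $\{|(h,\kappa)|=1,\ \kappa\ge0\}$. Denote the channels by $h^1,\dots,h^D$. One block adds $2\sigma(-h^1)+\kappa$ to the first channel. The next $D-1$ blocks add $\sigma(h^i)+\sigma(-h^i)$ to it, for $i=2,\dots,D$. The first channel is now $g=\kappa+\sum_i|h^i|$, with absolute values taken pixelwise. It is nonnegative and bounded, and $\bar g\ge c$.

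Next apply $j$ times the block that adds $\sum_{t\in T}\sigma(h^1(\cdot+t))$ to the first channel. This channel becomes $(1+|T|)^j\mathsf K^jg$, where $\mathsf K$ is the kernel of an irreducible, aperiodic, symmetric random walk on $\Omega$. So $\mathsf K^jg\to\bar g$, while the other coordinates are unchanged. After division by $(1+|T|)^j\bar g$, the image converges uniformly to $(e_1,0)$. Fix a large $j$ and put $l_0=D+j$. By compactness, an open set $\mathcal O$ of parameters of $l_0$ blocks has the required property. Its prior probability $p_0$ is positive.

Now divide the sequence of blocks into trials. A trial reads $l_0$ blocks and fails if their parameters are not in $\mathcal O$. Otherwise it continues, and it fails at the first event $\cE_l$ of Lemma \ref{l:cone}, applied with $e=e_1$ to the following blocks. After a failure, a new trial starts at the next block. Failure times are stopping times, so the trials are i.i.d.

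Let $\ell$ be the length of a trial, with $\ell=\infty$ if it never fails. Then $\PP(\ell=\infty)\ge p_0/2$, and $\PP(\ell=l_0+l)\le C\rho^l$. By dominated convergence, $\EE[e^{c\ell};\ell<\infty]<1$ for small $c>0$. Let $\tau$ be $l_0$ plus the total length of the failed trials. Summing a geometric series gives $\EE e^{c\tau}<\infty$. In the successful trial, $(h_\tau(x),1)\in\cC_\delta(e_1)$ for all $x$. Hence $\bar h_L$ is an invertible affine function of $\bar h_\tau$ for every $L\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
Let $\pi_\infty$ be the law of the whitened output on $\cV_\tau$. Then $\mathrm{TV}(\pi_L,\pi_\infty)\le\PP(\tau>L)$. Part (a) and \eqref{e:ball} pass to the limit, and (b) follows from Lemma \ref{l:mass}.
\end{proof}

\subsection{Generalization error}

\begin{proof}[Proof of Theorem \ref{t:gen}]
The free energy bound is Theorem \ref{t:main} with $f=f_0$. For the second bound, we first control the Hellinger distance $H$ between joint laws of $(X,Y)$.

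By \eqref{e:ball}, the ball $\|f-f_0\|_\mu\le3n^{-2}$ has prior mass at least $n^{-A}$, for a constant $A$. In classification, $\log p(y|z)$ is $2$-Lipschitz in $z$. Jensen's inequality on this ball gives
\begin{equation}\label{e:den}
\min(\log Z_n^0,\log Z_{n+1}^0)\ge-A\log n-\Xi,\qquad\Xi\ge0,\quad\EE\,\Xi\le C/n .
\end{equation}
Here $\Xi$ is the prior average of $2\sum_{i\le n+1}|f(X_i)-f_0(X_i)|$ over the ball.

Let $\mathcal S$ be the set of all functions computed with $K=\lceil C\log n\rceil$ blocks. It includes the shallower networks, because a block can be the identity. By Lemma \ref{l:tau}, we can choose $C$ so that $\pi_L(\mathcal S^c)\le n^{-A-1}$ for all $L\le\infty$.

We use two standard facts. A binary class computed from $w$ real parameters by $t$ arithmetic operations and comparisons has VC dimension at most $4w(t+2)$ \cite[Theorem 8.4]{AB}. A $[0,1]$-valued class of pseudo-dimension $v$ has an $L^1(q)$ cover of radius $\varepsilon$ and size at most $e(v+1)(2e/\varepsilon)^v$ \cite{Haussler}. Put $f_{J+1}=0$. By the first fact, the differences $f_j-f_i$ with $f\in\mathcal S$ form a class of pseudo-dimension $O(K^2)$. The probability $p(i|f)=1/\sum_je^{f_j-f_i}$ is Lipschitz in these differences, and clipping them to $[-\log n,\log n]$ changes it by $O(1/n)$. Since $H^2$ is at most the $L^1$ distance, $\mathcal S$ has a Hellinger cover of radius $Cn^{-1/2}$ and size $\exp(C\log^3n)$.

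The testing theorem \cite[Theorem 7.1]{GGV} says the following. If the $\varepsilon/2$ packing number of a class is at most $\mathsf N$ and $n\varepsilon^2\ge1$, there is a test with type I error at most $C\mathsf Ne^{-cn\varepsilon^2}$, and with type II error at most $e^{-cn\varepsilon^2}$ against all members at distance greater than $\varepsilon$. Take $\varepsilon_n^2=C\log^3n/n$ with $C$ large. We obtain a test $\phi$ with both errors at most $n^{-A-1}$. By \eqref{e:den} and Fubini's theorem, the expected posterior mass of $\{H>\varepsilon_n\}$ is at most
\[
\EE\phi+\PP(\Xi>1)+e\,n^A\big(n^{-A-1}+\pi_L(\mathcal S^c)\big)\le C/n .
\]
Put $\varrho=Z_{n+1}^0/Z_n^0=p_n^*(Y_{n+1}|X_{n+1})/q(Y_{n+1}|X_{n+1})$. Convexity of $H^2$ gives
\[
\EE(\sqrt\varrho-1)^2\le C\log^3n/n .
\]

It remains to pass to the Kullback--Leibler divergence. For every $t\ge1$,
\[
\varrho-1-\log\varrho\le Ct(\sqrt\varrho-1)^2+(-\log\varrho-t)_+ ,
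\]
as one checks separately for $\varrho\ge1/e$ and $\varrho<1/e$. The left side has expectation $\EE[G_n]$, because $\EE\varrho=1$. Take $t=1+(A+1)\log n$. By \eqref{e:den}, the last term is at most
\[
\Xi+\big(\log(Z_n^0/n)\big)_+\le\Xi+Z_n^0/n .
\]
Since $\EE Z_n^0=1$, its expectation is $O(1/n)$. This proves the theorem.
\end{proof}

\subsection{Gaussian last layer}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Choose $R$ so that $\sup_x|h_k(x)|\le R$ for all parameters within distance $1$ of the true ones. We show that, on an event of probability at least $c/\sqrt{L+1}$, the layers after block $k$ compute $u\cdot\bar h_k+u_0$ on $\{|h_k|\le R\}$. We also show that the conditional density of $(u,u_0)$ is bounded below on compact sets, uniformly in $L$. These layers are independent of $h_k$. The ball in Lemma \ref{l:mass} around $f_0$ then has mass at least $cn^{-d_k/2}/\sqrt{L+1}$, which proves the theorem. The case $L=k$ is immediate, so let $N=L-k-1\ge0$.

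Condition on block $k+1$ in the event $\mathcal D_R$, and use the notation of \eqref{e:aff}. The variable $S_N=\log|z_N|-\gamma N$ is a centered random walk. Its steps have finite variance and support $\RR$. For a nonlattice walk of this kind, the local limit theorem \cite{Stone} gives
\[
\PP(|S_N|\le1)\ge\frac c{\sqrt{N+1}},\qquad\sup_x\PP(|S_N-x|\le1)\le\frac C{\sqrt{N+1}} .
\]
The steps after time $l$ are independent of $\cE_l$. Hence
\[
\sum_{l\le N}\PP(\cE_l,\ |S_N|\le1)\le\sum_{l\le N}\frac{C\varepsilon\rho^l}{\sqrt{N-l+1}}\le\frac{C\varepsilon}{\sqrt{N+1}} .
\]
Choose $\varepsilon$ small in Lemma \ref{l:cone}, and define $\mathcal D_R$ with the resulting $\delta$. With probability at least $c/\sqrt{L+1}$, the event $\mathcal D_R$ occurs, no $\cE_l$ occurs, and $|S_N|\le1$. Then \eqref{e:aff} holds with $\|M\|+|o|\le Ce^{\gamma L}$ and $|Me|=|z_N|\ge ce^{\gamma L}$.

Write $a=e^{-\gamma L}\chi g$, where $g$ is a uniform unit vector and $\chi$ is an independent chi variable with $D$ degrees of freedom. Require also that $|g\cdot z_N|\ge|z_N|/2$, which has a fixed positive conditional probability. On the resulting event,
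\[
\lambda_1=e^{-\gamma L}|M^\top g|\in[c,C],\qquad\lambda_2=e^{-\gamma L}g\cdot o\in[-C,C].
\]
Rotate $g$ and the $D$ channels of all blocks after block $k$ simultaneously. This preserves the prior, the event, $\lambda_1$ and $\lambda_2$, and it rotates $M^\top g$. So, given the event and $(\lambda_1,\lambda_2)$, the direction of $M^\top g$ is uniform, and $u=M^\top a$ has law $N(0,\lambda_1^2I)$. Given $u$ as well, $u_0=a_0+a\cdot o$ has law $N(\lambda_2|u|/\lambda_1,1)$. This gives the required lower bound on the density.
\end{proof}

\subsection{Normalized branches}

\begin{lemma}\label{l:norm}
Let $D\ge3$, and let $\Phi$ be the composition of $N\ge0$ random blocks of type (N). Put $\Theta=(N+2)^C$ with $C$ sufficiently large. With probability at least $1/2$, there are a matrix $M$ and a vector $o$ such that
\[
\|M^{-1}\|\le\Theta,\qquad\big|\overline{\Phi(v)}-o-M\bar v\big|\le\Theta|v|^2\quad\text{for }|v|\le1/\Theta .
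\]
\end{lemma}

\begin{proof}
In this proof, $z_l\in\RR^D$ is the trajectory of $z_0=0$ under the blocks $\Phi_l$, and $t_l=1/(1+|z_l|^2)$. Given $\cF_{l-1}$, $W_l$ and $b_l$, the increment $z_l-z_{l-1}$ is a centered isotropic Gaussian. Its variance is at least that of $b_l'$. Since $|\nu|\le1$, we also have $\EE|z_N|^2\le CN$.

The Laplacian of $\varphi(z)=\log(1+|z|^2)$ is at least $(2D-4)/(1+|z|^2)$. For a standard Gaussian vector $Z$, the heat equation and Jensen's inequality give
\[
\EE\varphi(z+\sqrt w Z)-\varphi(z)\ge\int_0^w\frac{du}{1+|z|^2+Du}.
\]
Hence $\EE[\varphi(z_l)-\varphi(z_{l-1})\mid\cF_{l-1}]\ge ct_{l-1}$. Summing over $l$ and using Markov's inequality, we find that with probability at least $0.9$,
\begin{equation}\label{e:time}
\sum_{l<N}t_l\le C\log(N+2).
\end{equation}

Let $A_l=I+V_l*P_lW_l*\nu'(z_{l-1})$ be the derivative of $\Phi_l$ at $z_{l-1}$, where $P_l$ is the activation pattern there. As before, $A_l$ preserves the maps of mean zero and acts on constant maps by a matrix $\bar A_l$. We have $\|\nu'(z_{l-1})\|^2\le t_{l-1}$, and $V_l$ is centered and independent of $\cF_{l-1},W_l,P_l$. Thus
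\begin{equation}\label{e:up}
\EE[|A_ly|^2\mid\cF_{l-1}]\le(1+Ct_{l-1})|y|^2 .
\end{equation}

Write $\det\bar A_l=1+\iota$. The determinant is multilinear in the independent rows, so $\iota$ has mean zero given $\cF_{l-1},W_l,b_l$. Also $\EE[\iota^4\mid\cF_{l-1}]\le Ct_{l-1}^2$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $g$ of degree at most $D$ in Gaussian variables satisfies $\PP(|g|\le u\|g\|_{L^2})\le CDu^{1/D}$. We apply it to $1+\iota$ as a polynomial in $V_l$, whose $L^2$ norm is at least $1$. This gives $\EE[|1+\iota|^{-2s}\mid\cF_{l-1}]\le C$ for $s=1/(4D)$. By considering $|\iota|\le1/2$ and $|\iota|>1/2$, we have
\[
|1+\iota|^{-s}\le1-s\iota+C\iota^2+4\iota^2|1+\iota|^{-s}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:down}
\EE[|\det\bar A_l|^{-s}\mid\cF_{l-1}]\le1+Ct_{l-1}.
\end{equation}

Put $M=\bar A_N\cdots\bar A_1$. By \eqref{e:up} and \eqref{e:down}, for every unit vector $y$ the variables
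\[
|A_l\cdots A_{j+1}y|^2\exp\Big(-C\sum_{i=j}^{l-1}t_i\Big),\qquad|\det M|^{-s}\exp\Big(-C\sum_{i<N}t_i\Big)
\]
have expectation at most $1$. Use \eqref{e:time}, Markov's inequality, a union bound over $j,l$ and a basis, and $\|M^{-1}\|\le\|M\|^{D-1}/|\det M|$. With probability at least $0.8$, all $\|A_l\cdots A_{j+1}\|$ and $\|M^{-1}\|$ are at most $\Theta_0=(N+2)^C$.

The biases have bounded densities. So, with probability at least $0.9$, all pre-activations along $(z_l)$ have modulus at least $(N+2)^{-C}$, and all parameters are bounded by $(N+2)^C$. The first two derivatives of $\nu$ are bounded. After enlarging $\Theta_0$ we therefore have
\[
|\Phi_l(z_{l-1}+y)-z_l-A_ly|\le\Theta_0|y|^2\quad\text{for }|y|\le1/\Theta_0 .
\]
Let $z_l+y_l$ be the trajectory of $v$, where $|v|\le1/(4(N+1)\Theta_0^3)$. If $|y_j|\le2\Theta_0|v|$ for $j<l$, then
\[
|y_l-A_l\cdots A_1v|\le\sum_{j\le l}\Theta_0^2|y_{j-1}|^2\le4N\Theta_0^4|v|^2\le\Theta_0|v| .
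\]
Thus $|y_l|\le2\Theta_0|v|$, and the estimate holds for all $l\le N$ by induction. Pooling proves the lemma with $o=z_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:norm}]
Let $\varepsilon=n^{-1/2}$. Take $\theta$ from Lemma \ref{l:pert}, and $\Theta$ from Lemma \ref{l:norm} with $N=L-k$. Put $\alpha=c_B\theta/\Theta^2$, with $c_B\le1/4$ small. We run the rescaled network at amplitude $\alpha$. That is, in the first layer and the first $k$ blocks, we require the entries of
\[
V_l,\quad W_l,\quad U/\alpha,\quad b_0/\alpha,\quad b_l/\alpha,\quad b_l'/\alpha
\]
to be within $c_B\theta$ of the parameters of the rescaled network. This has probability at least $(c_B'\alpha\theta)^{d_k}$.

Since $|\nu(\alpha y)/\alpha-y|\le4\alpha^2$ for $|y|\le2$, Lemma \ref{l:pert} applies to $y_l=h_l/\alpha$. In particular $|h_k|\le2\alpha\le1/\Theta$. On the independent event of Lemma \ref{l:norm},
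\[
\big|\alpha^{-1}a^*M^{-1}(\bar h_L-o)+a_0-f\big|\le\varepsilon+4\Lambda^2\Theta^2\alpha\le2\varepsilon .
\]
So $f$ is within $2\varepsilon$ of $\cV_L^J$. Lemmas \ref{l:read} and \ref{l:mass} finish the proof, because $\log(1/(\alpha\theta))\le C_B\log(2nL\Lambda)$.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition \ref{p:corr}]
Here $\psi(\omega)=v(9(1-\varrho)+\varrho|\sum_t\exp(i\omega\cdot t)|^2)$, so $\psi(\omega)<\psi(0)$ for $\omega\ne0$. Use $r$ and $\vartheta$ from the proof of Lemma \ref{l:one}(ii), and put $\vartheta_1=e\cdot\vartheta$. For $D>3$, the symmetry $\vartheta\mapsto-\vartheta$ gives
\begin{align*}
\gamma&=\tfrac14\EE\log\big((1+r^2)^2-4r^2\vartheta_1^2\big)\\
&\ge\tfrac12\EE\log(1+r^2)-\tfrac14\EE\frac{\vartheta_1^2}{1-\vartheta_1^2}
=\tfrac12\EE\log(1+r^2)-\frac1{4(D-3)} .
\end{align*}
As $D,m\to\infty$, the law of large numbers gives $r^2\to\psi(0)^2/2$ in probability. By Fatou's lemma, $\liminf\gamma\ge\frac12\log(1+\frac12\psi(0)^2)$. There are finitely many frequencies, so (C) follows.
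\end{proof}

\begin{proof}[Proof of Corollary \ref{c:holder}]
Bounded $n$ is covered by Theorem \ref{t:main}(b) with $f=0$, so let $n$ be large. Let $N$ be a power of two of order $(n/\log^2n)^{1/(2\beta+d)}$. Following \cite{Yarotsky}, multiply the Taylor polynomial of $f_0$ of degree $\lceil\beta\rceil-1$ at each point $g\in\{0,1/N,\dots,1\}^d$ by $\prod_i\sigma(1-N|x_i-g_i|)$, and sum over $g$. These weights form a partition of unity, so the error is $O(N^{-\beta})$. The sum has $O(N^d)$ terms. Each is a bounded coefficient times a product of boundedly many factors $x_i-g_i$ or $\sigma(1-N|x_i-g_i|)$, all in $[-1,1]$.

A block with three hidden units can execute any assignment $h^i\leftarrow\ell_1(h)+w\sigma(\ell_2(h))$ with affine $\ell_1,\ell_2$, since $t=\sigma(t)-\sigma(-t)$. We use $d$ coordinates for $x$ and one for the running sum. Four work coordinates hold the current product, the next factor, an iterate and a partial sum. Multiplication by $N$ takes $\log_2N$ doublings, so each factor needs $O(\log n)$ blocks with bounded parameters. For products we use
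\[
uv=\Big(\frac{|u+v|}2\Big)^2-\Big(\frac{|u-v|}2\Big)^2,\qquad t^2=t-\sum_{j\ge1}4^{-j}\mathsf T^j(t)\quad(0\le t\le1),
\]
where $\mathsf T^j$ is the $j$th iterate of $\mathsf T(t)=2t-4\sigma(t-\frac12)$. The series truncated after $j$ terms takes values in $[0,1]$ and has error at most $4^{-j}$. So the computed products stay in $[-1,1]$. Each term is thus added to the running sum by a group of $O(\log n)$ blocks, and the total additional error is at most $1/n$.

Let each group begin by setting the work coordinates to zero. Consecutive blocks inside a group are $n^C$-Lipschitz, since their parameters are bounded. A complete group leaves $x$ unchanged. Its increment to the running sum and its final work coordinates depend only on $x$. Hence any run of complete groups is $CN^dn^C$-Lipschitz. An arbitrary run of blocks consists of such a run and at most two partial groups. All features are also bounded by a power of $n$.

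We have constructed $f\in\cN(k,B,n^C)$ with $B$ constant, $k\le CN^d\log n\le n$, and $\|f-f_0\|_\infty\le CN^{-\beta}$. Theorem \ref{t:main} gives $\FF(n,L)\le C(nN^{-2\beta}+N^d\log^2n)$ for $n\le L\le\infty$, which is the claim.
\end{proof}

\end{document}
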